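# LOWER SEMICONTINUITY OF THE RECOURSE OBJECTIVE: A PROOF BY BARYCENTERS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Walkup and Wets showed in [6] that the objective of a stochastic program with recourse is convex. In [7] they showed that it is lower semicontinuous whenever it omits the value $-\infty$, with no moment conditions on the second-stage data. This note gives a shorter proof of that theorem in the same generality. No result of [6] or [7] is used.

As in [7], the substance lies in a statement about convex functions.

LEMMA. *Let $\mu$ be a nonnegative measure on a space $\Xi$, and let $f:R^n\times\Xi\to[-\infty,+\infty]$ be convex and lower semicontinuous in its first argument and measurable in its second. Then*

$$F(x)=\int f(x,\xi)\,d\mu$$

*is convex. If $F$ never equals $-\infty$, it is also lower semicontinuous.*

The proof in [7], which later work such as [1] cites for this result, has two stages. The first reduces the problem to line segments, using relative interiors and the fact that a linearly closed convex set in $R^n$ is closed. The second studies the integrand along a segment, subtracts a secant, and applies monotone convergence.

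There is also a standard argument by Fatou's lemma, which assumes in addition an integrable lower bound for the integrand [5, Chap. 7]. For convex integrands an integrable subgradient provides such a bound (compare King and Wets [2]). To obtain the lemma that way, one must first find a point at which subgradients exist, select them measurably, and prove the selection integrable.

Here the lower bound comes from one application of Jensen's inequality. Given a convergent sequence, we pick finitely many of its terms and write their barycenter as a convex combination in which an arbitrary term of the sequence has a fixed positive weight. Fatou's lemma then finishes the proof of the lemma. Relative interiors, reduction to lines, continuity properties of convex functions, separation and measurable selection are not needed.

The use of Fatou's lemma is borrowed from the standard argument. Turning upper bounds for a convex function into lower bounds by means of a central point is also a classical device, familiar from the proof that convex functions are locally bounded (see [3]). The contribution here is to take the center from the sequence itself, by the identity (2) below. I have not seen the lemma proved in this way.

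The lemma is proved in § 2, and in § 3 it yields the main result of [7].

THEOREM 1. *If the objective $z(x)=\bar cx+Q(x)$ of a stochastic program with recourse never equals $-\infty$, then it is convex and lower semicontinuous on $R^n$.*

Two short examples in § 4 show that the lemma fails if $F$ may equal $-\infty$ or if $R^n$ is replaced by a Hilbert space.

**2. Proof of the lemma.** The following conventions are equivalent to those of [7].

DEFINITION 1. A function $g:R^n\to[-\infty,+\infty]$ is *convex* if its epigraph $\{(\alpha,x)\in R\times R^n \mid g(x)\le\alpha\}$ is convex. Equivalently, Jensen's inequality

$$g\Big(\sum_i t_iu_i\Big)\le\sum_i t_i\,g(u_i)$$

holds for finite convex combinations of points with $g(u_i)<+\infty$, terms of weight zero being omitted. It is enough to check this for two points. The function is *lower semicontinuous* if $\{x\mid g(x)\le\alpha\}$ is closed for every real $\alpha$, or equivalently if $g(x)\le\liminf g(x_k)$ whenever $x_k\to x$.

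DEFINITION 2. The *integral* of a measurable function $\psi:\Xi\to[-\infty,+\infty]$ is $\int\psi^+d\mu-\int\psi^-d\mu$, understood as $+\infty$ whenever the first term is infinite.

This integral preserves order, and it is finite exactly when $\psi$ is integrable. On functions whose integral is less than $+\infty$ it is the usual Lebesgue integral, so there it is additive and commutes with positive scalars.

*Proof of the lemma.* If $F(u),F(v)<+\infty$ and $0<t<1$, then

$$f((1-t)u+tv,\xi)\le(1-t)f(u,\xi)+tf(v,\xi)$$

for almost every $\xi$. Integration shows that $F$ is convex.

Now assume that $F>-\infty$ everywhere. Let $x_k\to x$ with $F(x_k)\le\alpha<+\infty$ for all $k$. We must show that $F(x)\le\alpha$.

Among the points $x_k$ choose a maximal affinely independent family $a_1,\dots,a_m$, so that $m\le n+1$, and put $\bar a=(a_1+\dots+a_m)/m$. By convexity $F(\bar a)\le\alpha$. Thus $F$ is finite at $\bar a$ and at every $x_k$, including the $a_i$, and the corresponding functions of $\xi$ are integrable.

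By maximality every $x_k$ lies in the affine hull of the $a_i$. Barycentric coordinates are affine functions on this hull and the sequence is bounded, so there is a constant $M>0$ with

$$x_k=\sum_{i=1}^m\lambda_{ki}a_i,\qquad \sum_{i=1}^m\lambda_{ki}=1,\qquad |\lambda_{ki}|\le M. \tag{1}$$

Hence

$$mM\,\bar a=x_k+\sum_{i=1}^m(M-\lambda_{ki})\,a_i. \tag{2}$$

The coefficients on the right are nonnegative and add up to $mM$, and those of the $a_i$ are at most $2M$. Dividing (2) by $mM$ and applying Jensen's inequality, we obtain

$$f(x_k,\xi)\ \ge\ mM\,f(\bar a,\xi)-2M\sum_{i=1}^m|f(a_i,\xi)| \tag{3}$$

for all $k$ and almost every $\xi$. The right side is integrable and does not depend on $k$. The lower semicontinuity of $f(\cdot,\xi)$ and Fatou's lemma therefore give

$$F(x)\le\int\liminf_k f(x_k,\xi)\,d\mu\le\liminf_k F(x_k)\le\alpha. \qquad\blacksquare$$

**3. Proof of Theorem 1.** The random data of the program are vectors $c,q,p$ and matrices $T,W$. Together they form a point $\xi$ of a Euclidean space, distributed according to a Borel probability measure $\mu$ (or its completion). As part of the model, $c$ has a finite mean $\bar c$. The second-stage value and its expectation are

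$$Q(x,\xi)=\inf\{qy\mid Wy=p-Tx,\ y\ge0\},\qquad Q(x)=\int Q(x,\xi)\,d\mu,$$

where $\inf\emptyset=+\infty$. The objective of the equivalent deterministic program is $z(x)=\bar cx+Q(x)$.

Adding a linear function affects neither the hypothesis nor the conclusion of Theorem 1. That theorem is therefore contained in the next one, which is the stronger form given in [7].

THEOREM 1′. *The function $Q$ is convex. If it never equals $-\infty$, it is lower semicontinuous. Otherwise it equals $-\infty$ at every relative interior point of the convex set $K_2^s=\{x\mid Q(x)<+\infty\}$.*

*Proof.* It is known from [6] that $Q(x,\xi)$ is an integrand of the kind the lemma requires. We check this directly. The cone

$$C(\xi)=\{(qy+s,\,Wy)\mid y\ge0,\ s\ge0\}$$

is convex. It is also closed, since the nonnegative combinations of finitely many vectors always form a closed set [4, Thm. 19.1]. For real $\alpha$, the inequality $Q(x,\xi)\le\alpha$ says that $(\alpha+\varepsilon,\,p-Tx)\in C(\xi)$ for all $\varepsilon>0$. Consequently

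$$Q(x,\xi)\le\alpha\iff(\alpha,\,p-Tx)\in C(\xi). \tag{4}$$

For fixed $\xi$, (4) exhibits the epigraph of $Q(\cdot,\xi)$ as the inverse image of a closed convex set under an affine map. So $Q(\cdot,\xi)$ is convex and lower semicontinuous.

For fixed $x$ and $\alpha$, (4) exhibits $\{\xi\mid Q(x,\xi)\le\alpha\}$ as the projection of the closed set

$$\{(\xi,y)\mid y\ge0,\ Wy=p-Tx,\ qy\le\alpha\}.$$

This projection is a countable union of compact sets, so $Q(x,\cdot)$ is Borel measurable. The lemma now gives the first two assertions.

For the third, let $Q(u)=-\infty$ and let $x$ be a relative interior point of $K_2^s$. Since $u\in K_2^s$, we can write $x=tu+(1-t)v$ with $v\in K_2^s$ and $0<t<1$. Convexity gives $Q(x)=-\infty$. $\blacksquare$

**4. The value $-\infty$ and infinite dimension must be excluded.** The proof of the lemma uses $F>-\infty$ to make the right side of (3) integrable, and finite dimension to obtain (1). Each assumption is needed. In both examples below, $\mu$ gives mass $2^{-j}$ to the outcome $j=1,2,\dots$.

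First let $n=1$ and take the second-stage value

$$Q(x,j)=\inf\{-2^jy\mid y=x,\ y\ge0\}.$$

Then $Q(0)=0$, while $Q(x)=-\infty$ for every $x>0$. Hence $Q$ is not lower semicontinuous at $0$.

Next replace $R^n$ by $\ell^2$, with unit vectors $e_k$, and let

$$D=\Big\{x\in\ell^2 \,\Big|\, x\ge0,\ \sum_j j\,x(j)\le1\Big\}.$$

This set is an intersection of closed half-spaces. Put $f(x,j)=-j2^jx(j)$ for $x\in D$, and $f(x,j)=+\infty$ otherwise. Each $f(\cdot,j)$ is convex and lower semicontinuous. The integral $F$ equals $-\sum_j j\,x(j)$ on $D$ and $+\infty$ elsewhere, so $F\ge-1$ everywhere. Nevertheless $e_k/k\to0$ and $F(e_k/k)=-1<0=F(0)$.

## REFERENCES

[1] P. Bianchi and W. Hachem, *Dynamical behavior of a stochastic forward-backward algorithm using random monotone operators*, arXiv:1508.02845, 2015.

[2] A. J. King and R. J.-B. Wets, *Epi-consistency of convex stochastic programs*, Working Paper WP-88-057, IIASA, Laxenburg, 1988.

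[3] A. W. Roberts and D. E. Varberg, *Convex Functions*, Academic Press, New York, 1973.

[4] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[5] A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.

[6] D. W. Walkup and R. J.-B. Wets, *Stochastic programs with recourse*, SIAM J. Appl. Math., 15 (1967), pp. 1299–1314.

[7] D. W. Walkup and R. J.-B. Wets, *Stochastic programs with recourse II: On the continuity of the objective*, SIAM J. Appl. Math., 17 (1969), pp. 98–103.
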